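# Nine Reads, Not Eight: Worst-Case Optimal Stencils for Post-Activated Voxel Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a post-activated voxel grid can represent smooth solids when each query takes a weighted sum of $m$ stored values. Direct Voxel Grid Optimization (DVGO) reads the eight corners of a cell, and its authors prove that this suffices for a sharp plane. We keep their pointwise tolerance criterion but allow any scene-independent stencil in each cell and any weights that sum to one. In the worst case over solids with uniform smoothness bounds, tolerance $O(h^r)$ at voxel size $h$, for an integer $r\ge2$, takes exactly
$$
m^*(r)=\frac{r(r+1)}2+\begin{cases}1,& r\equiv2\pmod 8,\\ 2,& r\equiv4\pmod 8,\\ 3,&\text{otherwise}\end{cases}
$$
reads. In particular, no such rule with eight reads improves on second order, while nine reads give third order. The lower bound is topological and assumes no regularity of the weights. We also give a closed-form conversion from a smooth solid to a grid that reaches order $r$ with $r^2$ reads. This count is optimal for a fixed stencil and fixed weights applied to samples of a smooth, grid-independent defining function.

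| Order $r$ | 2 | 3 | 4 | 5 | 6 | 8 | 10 |
|---|---|---|---|---|---|---|---|
| Tensor-product interpolation | 8 | 27 | 64 | 125 | 216 | 512 | 1000 |
| Exact on all polynomials of degree $<r$ | 4 | 10 | 20 | 35 | 56 | 120 | 220 |
| Closed form (Theorem 2) | 4 | 9 | 16 | 25 | 36 | 64 | 100 |
| **Minimum (Theorem 1)** | **4** | **9** | **12** | **18** | **24** | **39** | **56** |

Table 1. **Reads per query for tolerance $O(h^r)$.** Every row stores one scalar per voxel.

## 1. Introduction

Explicit voxel grids make radiance fields fast to train because a query touches only a few stored numbers. Sun, Sun and Chen [1] showed that such grids can also hold sharp geometry, provided that the activation follows the interpolation. They prove that one trilinear cell approximates a half-space to any tolerance. They propose two extensions: going beyond linear surfaces, and converting a known 3D model to a grid in closed form.

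For curved surfaces, trilinear interpolation of the signed distance gives tolerance $O(h^2)$. The usual way to improve on this is to interpolate all polynomials of degree less than $r$ exactly, which costs at least $r(r+1)(r+2)/6$ reads. However, a sharp activation only sees the sign of the interpolant. Many functions have the same sign, so this count is no longer a lower bound. It leaves open whether better weights, designed or learned, could reach third order with DVGO's eight reads.

Counting parameters does not settle the question. A second-order surface patch has six parameters, while eight values have seven up to scale. The key to our answer is that one rule must serve *every* surface normal. The grid values that represent a patch form a convex set, so they can be chosen continuously as the normal turns. A characteristic class over the projective plane then shows that eight values are one too few.

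In summary, we make two technical contributions. First, we develop this obstruction at every order and construct rules that match it. Second, we choose a defining function that is harmonic to high order along the surface, so that the stencil only has to interpolate harmonic polynomials. For the rules and the smooth solids of Sec. 3, the consequences are as follows:

- With four to eight reads, the best worst-case tolerance is $\Theta(h^2)$. With nine, it is $\Theta(h^3)$.
- Guaranteeing tolerance $\Delta$ in a unit box takes $\Theta(\Delta^{-3/2})$ dense voxels with eight reads and $\Theta(\Delta^{-1})$ with nine.
- The best order is determined for every $m\ge4$, and equals $\sqrt{2m}-O(1)$.
- For third order, it is enough to store a multiple of $d-\frac12d^2\nabla^2d$ near the surface, where $d$ is the signed distance.

## 2. Related work

**Post-activated grids.** DVGO [1] and ReLU Fields [2] both apply a nonlinearity after trilinear interpolation. Later analyses study the training of grid models through tangent kernels [3] and the surfaces of piecewise trilinear networks [4]. Jacobson [5] gives a sharp conservative offset for marching cubes. We know of no earlier result that minimizes the number of reads for a surface over all interpolation weights.

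**High-order implicit surfaces.** Level set methods gain accuracy by widening the stencil or by storing derivatives [6]. The closest work to our upper bound is Dokken's approximate implicitization (see [7]), which exploits the freedom to choose an implicit equation. Its rates come from counting polynomial coefficients and bound a residual along the surface. We also need the correct sign on both sides, for every orientation, and we minimize over all function spaces.

**Harmonic interpolation.** Stencils built on harmonic polynomials are used to solve Laplace's equation [8]. Harmonic polynomials matching prescribed data on a surface are used to evaluate layer potentials [9]. Sec. 5 adapts these ideas and the classical formal solution of the Cauchy problem.

**Topological lower bounds.** Our problem is a sign-rank problem with a margin. Hatami, Hosseini and Meng [10] and Chornomaz, Moran and Waknine [11] bound such ranks using the Borsuk–Ulam theorem. Our use of convexity follows this line of work. Frick, Hosseini and Vasileuski [12] give a general framework that includes Stiefel–Whitney height. Characteristic classes also bound the dimension of interpolation spaces [13]. The divisibility argument in Sec. A.3 is that of Dold's parametrized Borsuk–Ulam theorem [14]. Our contributions are the reduction from surfaces to bundles and the constructions that make the resulting bound exact.

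## 3. Preliminaries

**Interpolation rules.** The grid $h\mathbb Z^3$ stores one real value $V(v)$ at each vertex. An *$m$-read rule* assigns to each half-open cell $Q$ vertices $v_{Q,1},\dots,v_{Q,m}$ and weights $w_{Q,i}:Q\to\mathbb R$, and returns
$$
f(x)=\sum_{i=1}^m w_{Q,i}(x)\,V(v_{Q,i}),\qquad \sum_{i=1}^m w_{Q,i}(x)=1 . \tag{1}
$$
The weights may be negative or discontinuous. The rule may vary with $Q$ and $h$, but not with the solid. It is *fixed* if all cells at all spacings use the same stencil and weights in local coordinates. Trilinear interpolation is a fixed 8-read rule.

**Solids.** Let $d$ be the signed distance to the boundary of a solid $\Omega$, positive inside. For $B>0$ and an integer $\nu\ge2$, the class $\mathcal S(\nu,B)$ consists of the bounded open sets with $C^\infty$ boundary for which $d$ is smooth on $\{|d|<1/B\}$ and its derivatives of orders $2,\dots,\nu$ have norm at most $B$ there.

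**Post-activation and tolerance.** As in [1], the opacity is
$$
\alpha(x)=1-\big(1+\exp(f(x)+b)\big)^{-\delta},
$$
with a bias $b$ and a step size $\delta>0$. Fix $0<\epsilon<1/2$. Following the criterion used there for planes, $V$ *represents $\Omega$ with tolerance $\Delta$* if
$$
|\alpha(x)-\mathbf 1_\Omega(x)|\le\epsilon\quad\text{whenever } |d(x)|\ge\Delta. \tag{2}
$$
The activation is an increasing bijection onto $(0,1)$, and the weights sum to one. After subtracting a constant from $V$, condition (2) therefore implies
$$
f(x)\operatorname{sign}d(x)>0\quad\text{whenever } |d(x)|\ge\Delta. \tag{3}
$$
Conversely, if the left side of (3) has a positive lower bound, then every large multiple of $V$ satisfies (2).

We write $P_r$ for the real polynomials in three variables of degree less than $r$, and set $D=r(r+1)/2$.

## 4. Optimal number of reads

**Theorem 1.** *Let $\nu\ge r\ge2$ be integers and let $B>0$. There are $c,C,h_0>0$, depending only on $r,\nu,B$, such that the following hold for $h\le h_0$.*

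*(a) If $m<m^*(r)$, then for every $m$-read rule some $\Omega\in\mathcal S(\nu,B)$ has no representation with tolerance $ch^{r-1}$.*

*(b) There is an $m^*(r)$-read rule that represents every $\Omega\in\mathcal S(\nu,B)$ with tolerance $Ch^r$. Its weights are polynomial in each cell, and it reads only vertices within distance $Ch$ of the query.*

Suppose that $m^*(r)\le m<m^*(r+1)$ and $\nu\ge r+1$. Applying (b) at order $r$ and (a) at order $r+1$ shows that the best worst-case tolerance with $m$ reads is $\Theta(h^r)$. No intermediate exponents occur.

**Lower bound from turning the normal.** Over a tangent plane, patches of degree less than $r$ form a space of dimension $D$. The overall scale of the grid values accounts for one more read. As the plane turns, these spaces form a twisted bundle, and the twist costs zero, one or two further reads. The proof is in Sec. A.

**Matching rules.** We construct a space of at most $m^*(r)$ polynomials that contains the affine functions and restricts onto all polynomials of degree less than $r$ on every plane through the origin. The rule groups cells into blocks of bounded size and stores one element of this space in each block. The proof is in Sec. B.

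## 5. Closed-form conversion

The rule of Theorem 1(b) depends on $h$ and $B$, and its stored values are polynomial coefficients. We now give a fixed rule that interpolates ordinary samples.

### 5.1. Harmonic rule

**Two-layer stencil.** Relative to the lowest corner of a cell, read the $r^2$ vertices
$$
A_r=\{(i,j,0): i+j\le r-1\}\cup\{(i,j,1): i+j\le r-2\},\qquad i,j\in\mathbb Z_{\ge0}.
$$
The *harmonic rule* evaluates the unique harmonic polynomial in $P_r$ that takes the stored values there. For $r=3$, the stencil consists of seven corners of the cell and two neighboring vertices. In local coordinates $y$, with forward differences $\partial_i$ at the lowest corner,
$$
f=V+\sum_i y_i\,\partial_iV+\sum_{i<j}y_iy_j\,\partial_i\partial_jV+\frac12\sum_{i=1}^2(y_i^2-y_i-y_3^2+y_3)\,\partial_i^2V .
$$

**Grid values.** With $\nabla^2$ the Laplacian, define near the surface
$$
F_2=d,\qquad F_{k+1}=F_k-\frac{d^2\,\nabla^2F_k}{k(k-1)},\qquad F_\Omega=d+\chi(d)\,(F_r-d). \tag{4}
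$$
Here $0\le\chi\le1$ is a smooth cutoff equal to one near zero, with support small in terms of $r$ and $B$. Away from the surface, $F_\Omega=d$.

**Theorem 2.** *Let $r\ge2$ and $\nu\ge3r$. For $h\le h_0(r,B)$ and every $\Omega\in\mathcal S(\nu,B)$, the harmonic rule with $V(v)=MF_\Omega(v)$ represents $\Omega$ with tolerance $C(r,B)h^r$ for all large $M$.*

By Theorem 1, this rule uses the fewest possible reads when $r=2$ or $r=3$.

### 5.2. Optimality for sampled fields

The function $F_\Omega$ does not depend on the spacing, position or orientation of the grid. Among conversions with this property, $r^2$ is optimal at every order.

**Theorem 3.** *Let $r\ge2$ and consider a fixed $m$-read rule. Suppose that each $\Omega\in\mathcal S(\nu,B)$ has a function $F$ that is smooth near $\partial\Omega$ and vanishes on it with nonzero gradient. Suppose also that the samples of $F$ satisfy (3) with $\Delta=o(h^{r-1})$, uniformly over translations and rotations of the grid. Then $m\ge r^2$.*

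Both proofs are in Sec. C.

## 6. Ablation of the assumptions

**Effect of post-activation.** With pre-activation, $\alpha$ itself has the form (1). If $\epsilon<1/(2m+2)$, then no $m$-read rule reaches worst-case tolerance $h/(2m+4)$. To see this, take $m+1$ points in a cell at heights $ih/(m+2)$, and $m+1$ solids whose flat lower faces are at heights $(j-\frac12)h/(m+2)$. The matrix of opacities has rank at most $m$. By (2), it is entrywise within $\epsilon$ of the matrix $(\mathbf 1_{i\ge j})$, whose inverse has absolute row sums at most $2$. It is therefore invertible, a contradiction.

**Effect of orientation.** For graphs $z=g(x,y)$ with bounded derivatives, it is enough to represent $z$ minus a Taylor polynomial of $g$. This takes $D+1$ reads, or seven for third order. The remaining reads in $m^*(r)$ are the cost of serving all normals.

## 7. Conclusion

We have found the exact number of reads that a weighted-sum rule with post-activation needs for each order of worst-case accuracy on smooth solids. DVGO's trilinear weights have the best order available to eight reads, and a ninth read gains a full order. The lower bound concerns the pointwise criterion (2), and its hard solid may depend on the rule and on $h$. It does not address average error or nonlinear decoders of several features. Our interpolants may jump across cell faces, and we make no claim about training from images.

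# Supplementary material

Sec. A proves Theorem 1(a), Sec. B proves Theorem 1(b), and Sec. C proves Theorems 2 and 3.

## A. Derivation of the lower bound

Fix one cell, move its center to the origin, and use coordinates $y=x/h$, so that $Q=[-\frac12,\frac12)^3$. Write $f_V$ for the interpolant on $Q$ determined by the read values $V\in\mathbb R^m$.

### A.1. Test solids

For a unit vector $n$, let $E_n$ be the $D$-dimensional space of polynomials of degree less than $r$ on $n^\perp$. Let $\|q\|$ be the maximum of $|q|$ on the disc of radius $1/4$ about the origin. Define
$$
\Sigma=\{(n,q):q\in E_n,\ \|q\|=1\},\qquad G_{n,q}(y)=n\cdot y+\kappa\,q(\pi_ny),
$$
where $\pi_n$ is the orthogonal projection onto $n^\perp$ and $\kappa=c_0h^{r-2}$. For small $c_0$ and $h\le1$, we have $|\kappa\,q(\pi_ny)|\le1/20$ and $|\nabla G_{n,q}|\le2$ on $|y|\le2$. In particular, $\kappa\le1/20$.

Each set $\{G_{n,q}>0\}$ agrees on $|y|\le2$ with a member of $\mathcal S(\nu,B)$. To construct it, dilate a smooth convex solid with a flat face until it lies in $\mathcal S(\nu,B/2)$ and can be placed to agree with $\{n\cdot x>0\}$ on $|x|\le1$. Displace this face in direction $n$ by
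$$
-c_0h^{r-1}q(u/h),\qquad u\in n^\perp,
$$
times a fixed cutoff that equals one on $|u|\le1/4$ and is supported in $|u|<1/2$.

Since $\deg q\le r-1$, the displacement has $C^{\nu+1}$ norm $O(c_0)$, uniformly for $h\le1$. On the narrower band $\{|d|<1/B\}$, the signed distance varies continuously in $C^\nu$ under $C^{\nu+1}$ perturbations of the surface. For small $c_0$ and $h\le1/8$, the new solid is as required.

Assume from now on that every member of $\mathcal S(\nu,B)$ can be represented with tolerance $\kappa h/8=c_0h^{r-1}/8$. We show that $m\ge m^*(r)$.

### A.2. A continuous odd map

**Continuous choice of grid values.** Define the convex cone
$$
\mathcal C(n,q)=\{V:\ f_V\,G_{n,q}>0\text{ at every }y\in Q\text{ with }|G_{n,q}(y)|\ge\kappa/2\}.
$$
A point of $Q$ with $|G_{n,q}|\ge\kappa/4$ is at distance at least $\kappa/8$ from the test surface in $y$-coordinates. By (3), some $V$ has the correct sign at all such points. Since $G_{n,q}$ varies continuously in the uniform norm on $Q$, this same $V$ lies in $\mathcal C(n',q')$ for all $(n',q')$ near $(n,q)$.

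A partition of unity on the compact space $\Sigma$ now gives a continuous map with $V(n,q)\in\mathcal C(n,q)$. No continuity of the weights is used. Since $\mathcal C(-n,-q)=-\mathcal C(n,q)$, we may replace this map by $V(n,q)-V(-n,-q)$ and assume
$$
V(-n,-q)=-V(n,q). \tag{5}
$$

**Removing the scale.** Let $\psi(t)=\operatorname{sign}(t)\max(|t|-\frac12,0)$, and define the linear functional
$$
\Lambda_n(V)=\sum_{i=1}^3\psi(n_i)\big(f_V(e_i/3)-f_V(-e_i/3)\big).
$$
It is continuous in $n$, and $\Lambda_{-n}=-\Lambda_n$. Some coordinate satisfies $|n_i|>1/2$. For each such coordinate, $G_{n,q}(\pm e_i/3)$ has the sign of $\pm n_i$ and absolute value at least $\frac16-\frac1{20}>\kappa/2$. Hence $\Lambda_n>0$ on $\mathcal C(n,q)$. We rescale so that $\Lambda_n(V(n,q))=1$, which preserves (5).

**Comparing opposite perturbations.** Set
$$
W(n,q)=V(n,q)-V(n,-q)\in\ker\Lambda_n.
$$
At a point of the disc where $|q|=1$, the functions $G_{n,q}$ and $G_{n,-q}$ take the opposite values $\pm\kappa$. The two interpolants have opposite signs there, so $W(n,q)\ne0$. The definition and (5) also give
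$$
W(n,-q)=-W(n,q),\qquad W(-n,q)=W(n,q). \tag{6}
$$

### A.3. The obstruction

The spaces $E_n$ and $\ker\Lambda_n$ depend only on $\pm n$. They form vector bundles $E$ and $K$ over $\mathbb{RP}^2$, of ranks $D$ and $m-1$.

We use cohomology modulo two and write $\mathrm{sw}$ for the total Stiefel–Whitney class. For a bundle $X$ of rank $k$, put $p_X(t)=\sum_i\mathrm{sw}_i(X)t^{k-i}$. The following facts are standard [15].

1. $H^*(\mathbb{RP}^2)=\mathbb F_2[\xi]/(\xi^3)$, and the tautological line bundle $L$ has $\mathrm{sw}(L)=1+\xi$. The class $\mathrm{sw}$ is multiplicative in short exact sequences.
2. The projective bundle $\mathbb P(E)$ has cohomology $H^*(\mathbb{RP}^2)[t]/(p_E(t))$, where $t$ is the first class of its tautological line bundle $\gamma$.
3. On $\mathbb P(E)$, the top class of $\operatorname{Hom}(\gamma,K)$ is $p_K(t)$. It vanishes if this bundle has a nowhere-zero section.

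By (6), the maps $sq\mapsto sW(n,q)$, $s\in\mathbb R$, define such a section. Thus $p_E$ divides $p_K$. Both are monic and homogeneous, so the quotient is monic and homogeneous of degree
$$
e=m-1-D\ge0.
$$
Setting $t=1$ shows that $\mathrm{sw}(K)/\mathrm{sw}(E)$ has no term of degree greater than $e$.

To compute this ratio, use the exact sequences
$$
0\to K\to\mathbb R^m\to L\to0,\qquad 0\to L\otimes P_{r-1}\to P_r\to E\to0 .
$$
The first uses $V\mapsto\Lambda_n(V)\,n$. The second uses $n\otimes g\mapsto(n\cdot y)g$, followed by restriction to $n^\perp$. With $T=\dim P_{r-1}=\binom{r+1}3$, we obtain
$$
\frac{\mathrm{sw}(K)}{\mathrm{sw}(E)}=(1+\xi)^{T-1}=1+(T-1)\xi+\binom{T-1}2\xi^2 .
$$
The numbers $\binom81,\binom82,\binom83$ are divisible by four. By Vandermonde's identity, $T\bmod4$ therefore depends only on $r\bmod8$, and the cases are as follows.

| $r \bmod 8$ | $(T-1)\bmod4$ | $\mathrm{sw}(K)/\mathrm{sw}(E)$ | Bound |
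|---|---|---|---|
| 2 | 0 | $1$ | $e\ge0$ |
| 4 | 1 | $1+\xi$ | $e\ge1$ |
| 6 | 2 | $1+\xi^2$ | $e\ge2$ |
| 0, 1, 3, 5, 7 | 3 | $1+\xi+\xi^2$ | $e\ge2$ |

In every case, $m=D+1+e\ge m^*(r)$. ∎

## B. Derivation of the upper bound

Let $P_r'\subset P_r$ consist of the polynomials with no constant or linear term. Its restriction to a plane through the origin has dimension $D-3$. Call a family in $P_r'$ *complete* if its restrictions span this space on every such plane.

We first show that a complete family of size $N$ yields a rule of order $r$ with at most $N+4$ reads. We then construct complete families of size $m^*(r)-4$. For $r=2$, the empty family works.

### B.1. From planes to solids

Let $U$ be the span of a complete family and the affine functions, and put $m=\dim U$. Let $J=\{g\in P_{r-1}:g(0)=0\}$. For $p\in P_r$, consider the linear map
$$
\mathcal A_p:U\times J\to P_r,\qquad (u,g)\mapsto u-[pg]_{<r},
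$$
where the brackets discard terms of degree at least $r$.

A member of $P'_r$ that vanishes on $n^\perp$ equals $(n\cdot y)g$ with $g\in J$. Completeness therefore makes $\mathcal A_p$ surjective when $p=n\cdot y$. By compactness of the sphere, there is $\theta>0$ such that $\mathcal A_p$ has a uniformly bounded right inverse whenever the coefficients of $p$ are within $\theta$ of those of some $n\cdot y$ with $|n|=1$.

**The rule.** Choose a basis $u_1,\dots,u_m$ of $U$ with sum one, and an integer $\ell$ with $\ell^3\ge m$. Group the cells into half-open blocks of side $\ell h$, and select $m$ vertices in each block. Every cell of the block with center $x_c$ reads these vertices, with weights $u_i((x-x_c)/\lambda)$. The constant $0<\lambda\le1$ is chosen below. Different blocks read disjoint sets of values.

**The values.** If $|d(x_c)|>\ell h$, the block does not meet the surface, and we set its values to $\operatorname{sign}d(x_c)$.

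Otherwise, let $p\in P_r$ be the Taylor polynomial at zero of $y\mapsto d(x_c+\lambda y)/\lambda$. Its constant term is $O(h/\lambda)$, its linear part is $n\cdot y$ with $|n|=1$, and its other coefficients are $O(B\lambda)$. Choose $\lambda$, and then $h_0$, so small that $p$ is within $\theta$ of $n\cdot y$.

Solve $\mathcal A_p(u,g)=p$ with bounded $u$ and $g$, and store the coefficients of $\lambda u$ in the basis $(u_i)$. Since $u=p(1+g)+O(|y|^r)$, Taylor's theorem gives
$$
f(x)=d(x)\Big(1+g\big((x-x_c)/\lambda\big)\Big)+O(h^r)
$$
throughout the block. The factor in parentheses is $1+O(h)$, because $g(0)=0$. Hence (3) holds with $\Delta=Ch^r$ and with a positive lower bound, which gives (2).

### B.2. A complete family of size $D-1$

Let $r\ge3$ and consider tuples of $D-1$ elements of $P_r'$. On a given plane, their restrictions form an arbitrary $(D-3)\times(D-1)$ matrix. The matrices of deficient rank form an algebraic set of codimension three. Planes through the origin have two parameters, so the tuples that fail on some plane form a semialgebraic set of codimension at least one. Any other tuple is complete. This proves Theorem 1(b) unless $r\equiv2,4\pmod8$.

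### B.3. Smaller families for $r\equiv2,4\pmod 8$

We start with $D-3$ polynomials that can fail only on vertical planes, and then perturb them.

**The starting family.** Use coordinates $(x,y,z)$, and write $\zeta=x+\mathrm iy$ and $\rho=x^2+y^2+z^2$. Let
$$
I=\{(j,k):j\ge0,\ k\ge1,\ 2\le2j+k<r\}.
$$
Take the polynomials $\rho^j$ with $2\le2j<r$, together with the real and imaginary parts of $\rho^j\zeta^k/k$ for $(j,k)\in I$. Exactly $l+1$ of these are homogeneous of degree $l$, so there are $D-3$ in total.

They restrict to a basis on every nonvertical plane. On such a plane, $(x,y)$ are coordinates and $\rho$ is a positive definite quadratic form. A linear relation in degree $l\ge1$ says that $\rho$ divides $\operatorname{Re}(c\zeta^l)$ for some $c\in\mathbb C$. If $c\ne0$, this polynomial is a product of real linear forms, which is impossible. Thus $c=0$, and we divide the relation by $\rho$ and repeat.

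**The perturbation.** For $\iota=(j,k)\in I$ and small $\eta>0$, replace $\rho^j\zeta^k/k$ by
$$
Z_\iota=\frac{\rho^j\zeta^k}{k}+\eta\,z\sum_{\iota'=(j',k')\in I}\rho^{j'}p_{\iota'\iota}(\zeta).
$$
Here $p_{\iota'\iota}$ is a complex polynomial in $\zeta,\bar\zeta$, homogeneous of degree $k'-1$. The real and imaginary parts of $Z_\iota$ remain in $P_r'$. If $r\equiv4\pmod8$, also add the polynomial $z\rho$. The family now has size $m^*(r)-4$.

**Nearly vertical planes.** Such a plane has coordinates $(t,z)$ with $\zeta=e^{\mathrm i\varphi}(t+\mathrm i\tau z)$ and small $\tau$. Put $\rho_0=t^2+z^2$. The space to be spanned has a basis consisting of

- the polynomials $\rho_0^jt^k$ with $j,k\ge0$ and $2\le2j+k<r$, which are even in $z$;
- the polynomials $Y_\iota=\rho_0^jzt^{k-1}$ with $\iota=(j,k)\in I$, which are odd in $z$.

Define the real $I\times I$ matrix
$$
\mathsf M_{\iota'\iota}(\varphi)=\operatorname{Im}\big(e^{-\mathrm ik\varphi}p_{\iota'\iota}(e^{\mathrm i\varphi})\big).
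$$
On the plane, $\rho=\rho_0+O(\tau^2)$. Coefficientwise and uniformly in $\varphi$,
$$
\begin{aligned}
\operatorname{Re}(e^{-\mathrm ik\varphi}Z_\iota)&=\rho_0^jt^k/k+O(|\tau|+\eta),\\
\operatorname{Im}(e^{-\mathrm ik\varphi}Z_\iota)&=\tau Y_\iota+\eta\sum_{\iota'}\mathsf M_{\iota'\iota}(\varphi)Y_{\iota'}+O(\tau^2+\eta|\tau|).
\end{aligned}\tag{7}
$$
We claim that the family is complete for small $\eta$ under the following condition.

> **(∗)** For every $\varphi$ and every real $(\mu,\mu')\ne(0,0)$, the columns of $\mu\,\mathrm{Id}+\mu'\mathsf M(\varphi)$ span $\mathbb R^I$. When $r\equiv4\pmod8$, the coordinate vector of the index $(1,1)$ may be added to the columns.

Suppose instead that the family fails on a sequence of planes as $\eta\to0$. Pass to a convergent subsequence. Spanning is an open condition, so the limiting plane is vertical. We may thus assume that $\tau\to0$, that $\varphi$ converges, and that $(\tau,\eta)/\sqrt{\tau^2+\eta^2}$ tends to a unit vector $(\mu,\mu')$.

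The polynomials $\rho^j$ and the first line of (7) converge to a basis of the even part. After division by $\sqrt{\tau^2+\eta^2}$, the second line converges to the columns in (∗), written in the basis $(Y_\iota)$. The extra polynomial $z\rho$, if present, converges to $Y_{(1,1)}$. These limits span the whole space, so the restrictions span it far enough along the sequence. This contradiction proves the claim.

**Available matrix entries.** Taking $p_{\iota'\iota}=c\,\zeta^{k'-1-\beta}\bar\zeta^{\beta}$ with $0\le\beta<k'$ realizes any real combination of $\cos\omega\varphi$ and $\sin\omega\varphi$ as the entry $\mathsf M_{\iota'\iota}$, for any
$$
\omega\in\{k-k'+1,\ k-k'+3,\ \dots,\ k+k'-1\}. \tag{8}
$$
We make $\mathsf M$ block diagonal. Most blocks are the familiar quaternionic complex structures
$$
\begin{pmatrix}0&R(\omega\varphi)\\-R(\omega\varphi)^{\mathsf T}&0\end{pmatrix}, \tag{9}
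$$
where $R(\cdot)$ is a $2\times2$ rotation. This matrix squares to $-\mathrm{Id}$, so every nonzero real combination of it and the identity is invertible. By (8), it is available on two kinds of groups of four indices:

- Four indices with $k=1$, using $\omega=1$.
- Two indices with $k=2i,\,2i'$, followed by two with $k=2i+1,\,2i'+1$, where $1\le i\le i'\le i+1$, using $\omega=4$. Every off-diagonal block entry has $k-k'$ odd, $|k-k'|\le3$ and $k+k'\ge5$, so (8) holds.

Write $r=2s$. In $I$, the value $k=1$ occurs $s-1$ times. For $1\le i<s$, each of $k=2i$ and $k=2i+1$ occurs $s-i$ times. Match the latter indices into *pairs of level $i$*. There are $s(s-1)/2$ pairs, and every level $1,\dots,s-1$ occurs.

**Case I: $r\equiv2\pmod8$.** Here $s-1$ is divisible by four and the number of pairs is even. Group the indices with $k=1$ in fours. Sort the pairs by level and join consecutive pairs, whose levels differ by at most one. Every group carries a block (9), so (∗) holds.

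**Case II: $r\equiv4\pmod8$.** Here $s-1\equiv1\pmod4$ and the number of pairs is odd. Set aside the index $(1,1)$ and one pair of level one, and group the rest as in Case I.

The three indices set aside have $k=1,2,3$. Call their coordinate vectors $e_1,e_2,e_3$. By (8), a constant entry is available when $k'=k+1$, so we can set
$$
\mathsf Me_1=e_2,\qquad \mathsf Me_2=e_3,\qquad \mathsf Me_3=0 .
$$
If $\mu\ne0$, then $\mu\,\mathrm{Id}+\mu'\mathsf M$ is invertible on this block. If $\mu=0$, its columns span $e_2$ and $e_3$, and the added vector is $e_1$. Thus (∗) holds, which completes the proof of Theorem 1(b). ∎

## C. Derivation for the harmonic rule

Let $\mathcal H_l$ be the space of homogeneous harmonic polynomials of degree $l$ in three variables. We use the classical decomposition of the forms of degree $l$ as $\bigoplus_j|x|^{2j}\mathcal H_{l-2j}$. The summands are pairwise inequivalent irreducible representations of $SO(3)$, and $\dim\mathcal H_l=2l+1$ [16]. In particular, the harmonic polynomials in $P_r$ form a space of dimension $r^2$.

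### C.1. The stencil determines the polynomial

Suppose that a harmonic $H\in P_r$ vanishes on $A_r$. A bivariate polynomial of degree at most $k$ is determined by its values on the integer triangle $\{i,j\ge0,\ i+j\le k\}$. The lower layer therefore gives $H=zG$ with $\deg G\le r-2$. The upper layer then gives $H=0$ on $z=1$.

By Schwarz reflection, $H$ is odd about both $z=0$ and $z=1$. It is thus periodic in $z$, hence independent of $z$, and hence zero. Since $|A_r|=r^2$, the harmonic rule is well defined. It reproduces harmonic polynomials in $P_r$, and its weights are bounded and sum to one.

### C.2. Proof of Theorem 2

We show by induction that $\nabla^2F_k=d^{k-2}R_k$ with $R_k$ smooth near the surface. This is clear for $k=2$. Since $|\nabla d|=1$,
$$
\nabla^2(d^kR_k)=k(k-1)d^{k-2}R_k+kd^{k-1}\big(R_k\nabla^2d+2\nabla d\cdot\nabla R_k\big)+d^k\nabla^2R_k .
$$
In the Laplacian of $F_{k+1}=F_k-d^kR_k/(k(k-1))$, the first term cancels $\nabla^2F_k$. The remaining terms are divisible by $d^{k-1}$, as required.

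Consequently, at each boundary point, the Taylor polynomial of $F_r$ in $P_r$ is harmonic. By (4), $F_r$ involves derivatives of $d$ of order at most $2r-4$. Its $C^r$ norm near the surface is therefore bounded in terms of $r$ and $B$, and $F_r-d=O(d^2)$. For a narrow enough cutoff, $F_\Omega$ is uniformly Lipschitz and satisfies $F_\Omega\operatorname{sign}d\ge|d|/2$ everywhere.

Let $f$ interpolate the samples of $F_\Omega$. The Lipschitz bound gives $|f-F_\Omega|\le C_1h$ everywhere. Thus $f\operatorname{sign}d\ge C_1h$ wherever $|d|\ge4C_1h$.

At any other point $x$, take the Taylor polynomial at the nearest boundary point. It differs from $F_\Omega$ by $O(h^r)$ at $x$ and on the stencil, and the rule reproduces it. Hence $f(x)=F_\Omega(x)+O(h^r)$. Together these estimates give (3) with $\Delta=Ch^r$ and with a positive lower bound. ∎

### C.3. Proof of Theorem 3

Let $A\subset\mathbb Z^3$ be the stencil and $w_a(y)$ the weights. Fix a local position $y\in[0,1)^3$, a rotation $O$, and a solid with the origin on its boundary. For each $x$, place the rotated grid so that $x$ has local position $y$. The interpolated value is
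$$
\Phi_h(x)=\sum_{a\in A}w_a(y)\,F\big(x+hO(a-y)\big).
$$
Near the origin, $\Phi_h$ is Lipschitz uniformly for small $h$. By hypothesis, it changes sign on a normal segment of length $o(h^{r-1})$ through the origin. Hence $\Phi_h(0)=o(h^{r-1})$. Let $F^{[l]}$ be the homogeneous Taylor term of $F$ of degree $l$. Expanding in $h$ gives
$$
\sum_{a\in A}w_a(y)\,F^{[l]}\big(O(a-y)\big)=0,\qquad 1\le l<r. \tag{10}
$$

For each such $l$, some solid has a term $F^{[l]}$ with a nonzero component in $\mathcal H_l$. For $l=1$, this follows from $\nabla F(0)\ne0$. For $l\ge2$, perturb a flat face as in Sec. A.1 to obtain a solid that is locally $\{z>c\operatorname{Re}\zeta^l\}$ with small $c>0$, where $\zeta$ is as in Sec. B.3. Then $F=(z-c\operatorname{Re}\zeta^l)g$, with $g$ smooth and $g(0)\neq0$. On $z=0$, the term $F^{[l]}$ equals $-cg(0)\operatorname{Re}\zeta^l$, which is not divisible by $|\zeta|^2$. So $F^{[l]}$ is not divisible by $|\zeta|^2+z^2$, and its component in $\mathcal H_l$ is nonzero.

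The summands of the decomposition are irreducible and inequivalent, so the span of the rotations of this $F^{[l]}$ contains $\mathcal H_l$. By (10) and $\sum_aw_a=1$, every harmonic $H\in P_r$ satisfies $\sum_aw_a(y)H(a-y)=H(0)$. Translating $H$ gives
$$
\sum_{a\in A}w_a(y)H(a)=H(y)\qquad\text{for all }y\in[0,1)^3.
$$
If $|A|<r^2$, some nonzero harmonic $H\in P_r$ vanishes on $A$. It then vanishes on the whole cell, which is impossible. ∎
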